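# Measurement bounds for block orthogonal matching pursuit with decaying signals and a perturbed matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block orthogonal matching pursuit (BOMP) benefits from unequal block magnitudes, while a perturbation of the sensing matrix limits how unequal they can be. We determine, up to logarithmic factors, how many measurements are then needed for uniform recovery. Consider the block $K$-sparse signals with blocks of length $d$ whose subvectors all satisfy $\|x[\Lambda]\|_{2,1}^2\le L\|x[\Lambda]\|_2^2$. The best known guarantee for this class requires the block restricted isometry constant $\delta_{K+1}$ to be below $1/\sqrt{L+1}$, which costs order $dKL$ measurements. We show that the correct order is
$$dK+K\sqrt{dL}+dL^2 .$$
Gaussian matrices attain it, stably under complete perturbation, and no matrix with $\delta_{K+1}$ bounded away from $1$ does better. The middle term comes from the projection step of BOMP, and its necessity follows from a Welch-type inequality for block Schur complements. If the $K$ magnitude levels can be chosen freely and the perturbation has size $e^{-b}\le 1/(50K)$, the optimal order is $dK+K\sqrt{dK/b}+dK^2/b^2$.

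**Keywords:** Compressed sensing, block sparsity, matrix perturbation, block orthogonal matching pursuit, block Schur complement, Welch bound

**MSC 2020:** 94A12, 47A55, 41A17

## 1 Introduction

Compressed sensing aims to reconstruct a sparse vector $x\in\mathbb C^m$ from $n\ll m$ linear measurements. In the completely perturbed model of Herman and Strohmer [8], neither the measurements nor the matrix are known exactly. The decoder receives
$$\hat y=Ax+v,\qquad \hat A=A+E, \tag{1.1}$$
where $A\in\mathbb C^{n\times m}$, $v$ is noise and $E$ is a matrix perturbation.

Let $m=Nd$. Divide $x$ into blocks $x[1],\dots,x[N]$ of length $d$, and divide the columns of $A$ in the same way. The support of $x$ is the set of indices of its nonzero blocks, and $x$ is block $K$-sparse if there are at most $K$ of them. The block restricted isometry constant $\delta_K$ [6] is the least $\delta$ such that
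$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$$
for all block $K$-sparse $x$. This is the block restricted isometry property (BRIP). We study the following algorithm [5].

**Algorithm 1 (BOMP).** Start with $\Lambda=\emptyset$, $x^\sharp=0$ and $r=\hat y$. Until a stopping rule is met:

1. Add to $\Lambda$ an index $i$ maximizing $\|\hat A[i]^*r\|_2$.
2. Let $x^\sharp$ minimize $\|\hat y-\hat Az\|_2$ over vectors $z$ supported on $\Lambda$, and set $r=\hat y-\hat Ax^\sharp$.

Without perturbation, $\delta_{K+1}<1/\sqrt{K+1}$ is the sharp BRIP condition for recovering all block $K$-sparse signals in $K$ iterations [18]. It requires order $dK^2$ measurements. Rauhut [13] gave a related obstruction to uniform greedy recovery.

Weaker conditions suffice for decaying signals. A signal is *$\alpha$-strongly decaying* if consecutive terms of its sorted nonzero block norms have ratio at least $\alpha>1$. Davenport and Wakin [2] treated these signals for $d=1$, and Ding, Chen and Gu [4] allowed perturbations. Herzet, Drémeau and Soussen [9] gave coherence conditions, which still need order $K^2$ measurements. Wen, Zhang and Yu [17] bounded the number of Gaussian measurements needed for one fixed decaying signal. Fletcher, Rangan and Goyal [7] optimized the magnitudes for a related detector in a probabilistic model.

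Liu, Zhang, Qiu, Li and Leng [11] analyzed BOMP in the model (1.1) and measured decay by
$$g(x)=\max_{\Lambda:\ x[\Lambda]\ne0}\frac{\|x[\Lambda]\|_{2,1}}{\|x[\Lambda]\|_2}\in[1,\sqrt K].$$
For $E=0$, their Theorem 3.7 guarantees recovery of all signals with $g(x)^2\le L$ when
$$\delta_{K+1}<\frac1{\sqrt{L+1}}. \tag{1.2}$$
The same condition appears in [18, Theorem 1]. To our knowledge, it gives the best available measurement bound for uniform recovery of this class.

The results of [11] pull in opposite directions. Their Theorem 3.7, proved for $\hat y=\hat Ax$, rewards fast decay. Their Theorem 3.1 needs the smallest block to dominate the error $Ex$, which restricts decay. This suggests a question that we have not found in the literature:

*If the block magnitudes are chosen as well as the precision of the matrix permits, how many measurements does BOMP need to recover every support?*

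We answer it in three steps.

- Theorem 3.1 shows that about $dK+K\sqrt{dL}+dL^2$ measurements suffice for all signals with $g(x)^2\le L$. This improves on (1.2) by a factor of about $\min\{L,\sqrt{dL},K/L\}$.
- Theorems 3.3 and 3.5 show that all three terms are necessary, up to logarithms, for every matrix with $\delta_{K+1}$ bounded away from $1$.
- Theorem 3.7 gives the resulting trade-off between precision and measurements, optimized over the matrix and the magnitudes.

Section 2 contains notation and lemmas, and Section 3 states the main results. Section 4 compares the bounds, and Section 5 concludes. Proofs are in the two appendices.

## 2 Notations and preliminaries

**Notation.** Throughout, $3\le K<N$, and $k$ and $L$ are integers. For a set $\Lambda$ of block indices, $A[\Lambda]$ and $x[\Lambda]$ consist of the corresponding blocks. Let $P_\Lambda$ be the orthogonal projection onto the range of $A[\Lambda]$, and put $P_\Lambda^\perp=I-P_\Lambda$ and $P_i=P_{\{i\}}$. For $R$ disjoint from $\Lambda$, the matrix $A[R]^*P_\Lambda^\perp A[R]$ is a block Schur complement of the Gram matrix of $A[\Lambda\cup R]$.

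We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|x\|_{2,1}=\sum_i\|x[i]\|$. The smallest nonzero block norm of $x$ is $x_{\min}$, and $\|E\|^{(K)}=\max_{|\Lambda|\le K}\|E[\Lambda]\|$. Logarithms are natural. The constants $c,C>0$ are absolute, and $c_\delta,C_\delta>0$ depend only on $\delta$. Put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \ell_k=\log\frac{eN}{k},\qquad n_0(K,L)=dK+K\sqrt{L\ell_K(d+\ell_K)}+L^2(d+\ell_L).$$

BOMP *succeeds* on $x\ne0$ if, however ties are broken, every maximizing index in each of the first $|\operatorname{supp}x|$ iterations lies in $\operatorname{supp}x$. These iterations then select the whole support.

If $x$ is $\alpha$-strongly decaying, the sorted nonzero block norms $\rho_i$ of any subvector satisfy
$$\Big(\sum_i\rho_i\Big)^2=\sum_i\rho_i\Big(\rho_i+2\sum_{l>i}\rho_l\Big)\le\Big(1+\frac2{\alpha-1}\Big)\sum_i\rho_i^2 .$$
Hence, as in [4, 18],
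$$g(x)^2\le\frac{\alpha+1}{\alpha-1}. \tag{2.1}$$

The next three lemmas are standard.

**Lemma 2.1.** *Let $\delta_{K+1}\le\delta<1$. Then $n\ge dK$. For $|R|\le K+1$, $h\in\mathbb C^n$ and every $i$,*
$$\|A[R]^*h\|^2\le(1+\delta)\|h\|^2,\qquad (1-\delta)P_i\preceq A[i]A[i]^*\preceq(1+\delta)P_i. \tag{2.2}$$
*Summing over the columns $a$ of $A$, we have Welch's inequality* [16]
$$\sum_a\|A^*a\|^2\ge\frac{(\operatorname{tr}AA^*)^2}{n}\ge\frac{(1-\delta)^2m^2}{n}. \tag{2.3}$$

**Lemma 2.2** (from [3, Theorem II.13]). *Let $X$ be a $p\times q$ real standard Gaussian matrix, $t>0$ and $w=\sqrt q+t$. With probability at least $1-2e^{-t^2/2}$,*
$$\|X^TX-pI\|\le2\sqrt p\,w+w^2.$$

**Lemma 2.3** (Markov's inequality). *A real polynomial $f$ of degree at most $D$ satisfies $\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$.*

The remaining lemmas are proved in Appendix A. Our sufficient condition asks for high accuracy only from small Schur complements. Isometry constants of projected dictionaries were used earlier in [10], where they were bounded through the coherence.

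**Definition 2.4.** Let $1\le L\le K$. The matrix $A$ has *property* $\mathsf S(K,L)$ if $\delta_{K+1}\le1/4$ and, for each $\Lambda$ with $|\Lambda|<K$, there is $\theta_\Lambda\ge3/4$ such that
$$\big\|A[R]^*P_\Lambda^\perp A[R]-\theta_\Lambda I\big\|\le\frac1{8\sqrt L}\quad\text{whenever } R\cap\Lambda=\emptyset,\ |R|\le L+1. \tag{2.4}$$

**Lemma 2.5.** *Let $A$ have property $\mathsf S(K,L)$. In* (1.1), *let $x\neq0$ be block $K$-sparse with $g(x)^2\le L$, and suppose that*
$$\|E\|^{(K)}\|x\|+\|v\|\le\nu<\frac{x_{\min}}{24}. \tag{2.5}$$
*Then BOMP succeeds on $x$. With the stopping rule $\|r\|\le\nu$, it performs exactly $|\operatorname{supp}x|$ iterations, and $\|x^\sharp-x\|\le2\nu$.*

The lower bounds use signals whose leading blocks force BOMP to project out a prescribed set.

**Definition 2.6.** Let $k\ge0$, $L\ge1$ and $k+L\le K$. The matrix $A$ has *property* $\mathsf P(k,L)$ if the following holds. For all disjoint $\Lambda,T$ with $|\Lambda|\le k$ and $1\le|T|\le L$, and all unit vectors $w_i\in\mathbb C^d$ $(i\in T)$, there is a signal $x$ with support $\Lambda\cup T$ such that:

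- $x[i]=\rho_iw_i$ for $i\in T$, where $\rho_i>0$ and $\max_T\rho_i\le3\min_T\rho_i$;
- BOMP with $E=0$ and $v=0$ succeeds on $x$, and selects $\Lambda$ in its first $|\Lambda|$ iterations.

**Lemma 2.7.** *Let $\delta_{K+1}\le\delta<1$, and let $A$ have property $\mathsf P(k,L)$. Let $|\Lambda|\le k$, and let $a$ be a column of $A[j]$. For $1\le t\le L$, the $t$-th largest of the numbers $\|A[i]^*P_\Lambda^\perp a\|$, $i\ne j$, is at most $C_\delta/t$.*

The last lemma shows that the effects of projecting out single blocks cannot cancel in all combinations. Its proof adapts the argument of Nisan and Szegedy [12] that bounds the sensitivity of a Boolean function by its approximate degree.

**Lemma 2.8.** *Let $\delta_{K+1}\le\delta<1$, $|R|\le K$, $B>0$ and $M\ge2$. Suppose that $a,z\in\mathbb C^n$ satisfy $\|a\|\|z\|\le MB$, and that $|a^*P_\Lambda^\perp z|\le B$ for every $\Lambda\subseteq R$. Then*
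$$\sum_{l\in R}|a^*P_lz|\le C_\delta B\log^2M .$$

## 3 Main theoretical results

The theorems of this section are proved in Appendix B.

**Theorem 3.1.** *Let $1\le L\le K$, and let $A$ have independent $\mathcal N(0,1/n)$ entries, where $n\ge Cn_0(K,L)$. With probability at least $1-3/N$, the matrix $A$ has property $\mathsf S(K,L)$.*

*On this event, BOMP recovers $\operatorname{supp}x$ in $|\operatorname{supp}x|$ iterations, with $\|x^\sharp-x\|\le2\nu$, simultaneously for all block $K$-sparse $x$ with $g(x)^2\le L$ and all $E,v$ satisfying* (2.5).

**Remark 3.2.** We have $n_0(K,L)\le C(dK+K\sqrt{dL}+dL^2)\log N$. In contrast, every matrix satisfying (1.2) has $n\ge c\min\{m,dKL\}$.

To see this, let $a$ be a column of $A[j]$. Any set $R$ of at most $K$ other blocks satisfies $\|A[R]^*a\|\le\delta_{K+1}$. Hence $\|A^*a\|^2\le5+N/(KL)$, and (2.3) gives the claim.

Next, define a projected version of Tropp's cumulative coherence [15]:
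$$\mu(k,L)=\max\sum_{i\in T}\|A[i]^*P_\Lambda^\perp a\| .$$
The maximum is over $|\Lambda|\le k$, $|T|\le L$, and columns $a$ of blocks $A[j]$ with $j\notin T$.

**Theorem 3.3** (Welch-type inequality for block Schur complements). *Let $\delta_{K+1}\le\delta<1$, $1\le k,L\le K$ and $B\ge1$. If $\mu(k,L)\le B$, then*
$$n\ge c_\delta\min\Big\{m,\ \frac{k\sqrt{dL}}{B\log^2(2L)}\Big\}.$$

**Remark 3.4.** The projections are essential here. By (B.1) below, $C(dK+dL^2)\log N$ Gaussian rows already give $\delta_{K+1}\le1/4$ and $\mu(0,L)\le1$. Also, $\mathsf S(K,L)$ implies $\mu(K-1,L)\le1/8$. Thus, for $k=K-1$ and $B=1$, Theorem 3.3 is sharp up to logarithms whenever $K\sqrt{dL}\ge dK+dL^2$.

**Theorem 3.5.** *Let $2\le L\le K$, $\alpha=(L+1)/(L-1)$ and $\delta_{K+1}\le\delta<1$. Suppose that BOMP, with $E=0$ and $v=0$, succeeds on every $\alpha$-strongly decaying block $K$-sparse signal. Then*
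$$n\ge c_\delta\min\Big\{m,\ dK+\frac{K\sqrt{dL}}{\log^3(2L)}+dL^2\Big\}.$$

**Remark 3.6.** By (2.1), these signals satisfy $g(x)^2\le L$. Theorems 3.1 and 3.5 therefore match up to logarithms, both for the class $g(x)^2\le L$ and for the smaller class of strongly decaying signals. The minimum with $m$ is needed because of $A=I$.

We now let the magnitudes be chosen freely. Given levels $\rho=(\rho_1\ge\dots\ge\rho_K>0)$, let $\mathcal X(\rho)$ be the set of nonzero signals whose sorted nonzero block norms form a subsequence of $\rho$. Thus any of the levels may be present, in any positions and with any directions.

The pair $(A,\rho)$ *tolerates* $\epsilon$ if BOMP succeeds in the model (1.1) whenever
$$x\in\mathcal X(\rho),\qquad \|E\|^{(K)}\le\epsilon,\qquad \|v\|\le\frac{x_{\min}}{50K}.$$
Let $n_\delta(K,\epsilon)$ be the least number of rows over all such pairs with $\delta_{K+1}\le\delta$.

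**Theorem 3.7.** *Let $1/4\le\delta<1$, $0<\epsilon\le1/(50K)$ and $b=\log(1/\epsilon)$. Then*
$$n_\delta(K,\epsilon)\ge c_\delta\min\Big\{m,\ dK+\frac{K\sqrt{dK/b}}{\log^3K}+\frac{dK^2}{b^2}\Big\}, \tag{3.1}$$
$$n_\delta(K,\epsilon)\le\min\Big\{m,\ C\Big(dK+K\sqrt{dK/b}+\frac{dK^2}{b^2}\Big)\log N\Big\}. \tag{3.2}$$
*If moreover $d\ge\log N$ and $b\le K^{1/3}$, then, up to factors depending only on $\delta$,*
$$n_\delta(K,\epsilon)\asymp\min\Big\{m,\ \frac{dK^2}{\log^2(1/\epsilon)}\Big\}. \tag{3.3}$$

**Remark 3.8.** Geometric levels attain the upper bounds. For $d\ge\log N$, large $K$ and $m$, and any fixed polynomial precision $\epsilon=K^{-p}$ with $p>1$, the best choice of levels reduces the count $dK^2$ by a factor of order exactly $\log^2K$. Under condition (1.2), the geometric levels permitted by (2.5) save only a factor of order $\log K$.

## 4 Comparison of the bounds

The results concern the worst signal in a class, which random trials are unlikely to find. We therefore compare orders of growth instead of reporting simulations. In this section logarithms are suppressed and $m$ is large.

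| $d$ | $L$ | Cost of condition (1.2) | Theorems 3.1 and 3.5 |
|---|---|---|---|
| $1$ | $K^{1/3}$ | $K^{4/3}$ | $K^{7/6}$ |
| $1$ | $K^{2/3}$ | $K^{5/3}$ | $K^{4/3}$ |
| $1$ | $K$ | $K^2$ | $K^2$ |
| $K^{1/2}$ | $K^{1/2}$ | $K^2$ | $K^{3/2}$ |

**Table 1:** Measurements for uniform recovery of the class $g(x)^2\le L$.

For $d\le\sqrt K$ there are three regimes. The count is $dK$ for $L\le d$, it is $K\sqrt{dL}$ for $d\le L\le(K^2/d)^{1/3}$, and it is $dL^2$ for larger $L$. For $d\ge\sqrt K$ the middle regime disappears.

Block length also lowers the precision required. The minimal order $dK$ is reached once $b$ is about $K/\min\{d,\sqrt K\}$. Thus the matrix must be known to about $K$ digits when $d=1$, and to about $\sqrt K$ digits when the blocks are long.

## 5 Conclusion

We have determined, up to logarithmic factors, how many measurements BOMP needs for uniform recovery of decaying signals, and how this number depends on the precision of the matrix. Condition (1.2) can overestimate it by a power of $K$. In an intermediate range of decay rates, the limiting factor is the correlation created by the projection step itself.

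The lower bounds assume that $\delta_{K+1}$ is bounded away from $1$. We have not determined whether ill-conditioned matrices can do better, nor the exact logarithmic factors in the middle term.

## A Appendix

**Proof of Lemma 2.5.** Let $S=\operatorname{supp}x$, and suppose that BOMP has selected $\Lambda\subsetneq S$. Put $T=S\setminus\Lambda$, $M=\max_{i\in T}\|x[i]\|$ and $r_0=P_\Lambda^\perp Ax$. From
$$\|x[T]\|_{2,1}^2\le L\|x[T]\|^2\le LM\|x[T]\|_{2,1}$$
we get $\|x[T]\|_{2,1}\le LM$. As in [1], sort $T$ by decreasing block norm and cut it into consecutive sets $T_1,T_2,\dots$ of size $L$, the last possibly smaller. Then
$$\sum_q\|x[T_q]\|\le\sqrt LM+\frac{\|x[T]\|_{2,1}}{\sqrt L}\le2\sqrt LM .$$
For $j\notin\Lambda$, apply (2.4) to each $R=T_q\cup\{j\}$ and add. This gives
$$\|A[j]^*r_0-\theta_\Lambda x[j]\|\le M/4. \tag{A.1}$$

Let $\epsilon=\|E\|^{(K)}$, so that $\epsilon<1/24$ by (2.5). Every submatrix of $\hat A$ with at most $K$ blocks then has singular values in $[0.8,1.2]$. Let $\hat P_\Lambda$ be the projection onto the range of $\hat A[\Lambda]$. It has the same rank as $P_\Lambda$, and $\hat P_\Lambda^\perp A[\Lambda]=-\hat P_\Lambda^\perp E[\Lambda]$. Hence
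$$\|\hat P_\Lambda-P_\Lambda\|=\|\hat P_\Lambda^\perp P_\Lambda\|\le\epsilon\sqrt{4/3}.$$
The actual residual $r=\hat P_\Lambda^\perp\hat y$ therefore satisfies $\|r-r_0\|\le\|v\|+\sqrt{5/3}\,\epsilon\|x\|\le1.3\nu$. Consequently,
$$\|\hat A[j]^*r-A[j]^*r_0\|\le1.2\|r-r_0\|+\epsilon\|r_0\|\le3\nu. \tag{A.2}$$

By (A.1) and (A.2), the largest block of $x[T]$ has correlation at least $M/2-3\nu$, while every block outside $S$ has correlation at most $M/4+3\nu$. Blocks in $\Lambda$ have correlation zero. Since $M>24\nu$, every maximizer lies in $T$. Also $\|r\|\ge(M/2-3\nu)/1.2>\nu$, so the algorithm has not stopped.

By induction BOMP reaches $\Lambda=S$. Now $\hat y=\hat Ax+(v-Ex)$ with $\|v-Ex\|\le\nu$. Hence $\|r\|\le\nu$ and $\|x^\sharp-x\|\le\nu/0.8$. $\square$

**Proof of Lemma 2.7.** Put $p_i=A[i]^*P_\Lambda^\perp a$ and $C_1=288\sqrt\kappa$. We first prove the following claim.

*If $\tau>0$, $j\notin T$, $1\le t=|T|\le L$ and $\tau\le\|p_i\|\le2\tau$ for $i\in T$, then $\tau t\le C_1$.*

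Since $p_i=0$ for $i\in\Lambda$, the sets $T$ and $\Lambda$ are disjoint. Take $x$ from Definition 2.6 with $w_i=p_i/\|p_i\|$, scaled so that $1\le\rho_i\le3$ on $T$. After selecting $\Lambda$, BOMP selects the elements of $T$ one at a time.

Suppose that it has selected $\Lambda\cup U$, where $U\subsetneq T$. The residual is $r=P_{\Lambda\cup U}^\perp A[T]x[T]$, so
$$\|r\|^2\le9(1+\delta)t\le18t. \tag{A.3}$$
We can also write $r=Ah$, where $h$ is supported on $\Lambda\cup T$ and agrees with $x$ on $T\setminus U$. The BRIP gives $\|h\|\le3\sqrt{\kappa t}$. Since $r=P_\Lambda^\perp r$,
$$\operatorname{Re}(a^*r)=\sum_{i\in T}\operatorname{Re}(p_i^*h[i])\ge\tau(t-|U|)-6\tau\sqrt{\kappa t|U|}.$$
Let $\gamma=1/(576\kappa)$. If $|U|\le\gamma t$, the right side is at least $\tau t/2$. The next selected index $i$ then satisfies
$$\|A[i]^*r\|\ge\|A[j]^*r\|\ge\tau t/2.$$
By (2.2), selecting it lowers $\|r\|^2$ by at least $\|P_ir\|^2\ge\tau^2t^2/8$.

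This happens for $|U|=0,\dots,\lfloor\gamma t\rfloor$, hence more than $\gamma t$ times. By (A.3), $\gamma\tau^2t^3/8\le18t$. Thus $\tau t\le12/\sqrt\gamma=C_1$, which proves the claim.

Now let $\tau>C_1/L$. By the claim, fewer than $L$ indices $i\ne j$ have $\|p_i\|\in[\tau,2\tau)$. Applying the claim to all of them shows that there are at most $C_1/\tau$. Summing over $\tau,2\tau,4\tau,\dots$, at most $2C_1/\tau$ indices $i\neq j$ have $\|p_i\|\ge\tau$. For $t\le L$, the choice $\tau=3C_1/t$ makes this number smaller than $t$. So the $t$-th largest value is below $3C_1/t$. $\square$

**Proof of Lemma 2.8.** For $\Lambda\subseteq R$, let $Q_\Lambda=\sum_{l\in\Lambda}P_l$. By (2.2),
$$\frac{A[\Lambda]A[\Lambda]^*}{1+\delta}\preceq Q_\Lambda\preceq\frac{A[\Lambda]A[\Lambda]^*}{1-\delta}.$$
So $Q_\Lambda$ has the same range as $P_\Lambda$, and its nonzero eigenvalues lie in $[1/\kappa,\kappa]$. Put
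$$\phi(s)=(1-s)(1-s/\kappa)^{D-1},\qquad D=1+\lceil\kappa^2\log(\kappa M)\rceil .$$
Then $\phi(0)=1$, $\phi(1)=0$, and $|\phi|\le\kappa(1-\kappa^{-2})^{D-1}\le1/M$ on $[1/\kappa,\kappa]$. Hence
$$\|\phi(Q_\Lambda)-P_\Lambda^\perp\|\le1/M,\qquad \phi(P_l)=I-P_l .$$
The polynomial $F(\zeta)=a^*\phi\big(\sum_{l\in R}\zeta_lP_l\big)z$ has total degree at most $D$. It satisfies $|F|\le2B$ on $\{0,1\}^R$, and $F(0)-F(e_l)=a^*P_lz$ for each coordinate vector $e_l$.

Fix $\omega\in\{1,-1,\mathrm i,-\mathrm i\}$, and let $R_\omega=\{l\in R:\operatorname{Re}(\omega a^*P_lz)>0\}$. Let the $\zeta_l$ be independent Bernoulli variables of mean $p$ for $l\in R_\omega$, and zero otherwise. Then $f(p)=\mathbb E\operatorname{Re}(\omega F(\zeta))$ is a real polynomial of degree at most $D$, and $|f|\le2B$ on $[0,1]$. Expanding at $p=0$ and using Lemma 2.3,
$$\sum_{l\in R_\omega}\operatorname{Re}(\omega a^*P_lz)=-f'(0)\le4D^2B .$$
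Adding over the four values of $\omega$ gives $\sum_{l\in R}|a^*P_lz|\le16D^2B$. $\square$

## B Appendix

**Proof of Theorem 3.1.** For $1\le k<N$, there are at most $e^{k\ell_k}$ sets of at most $k$ blocks, and hence at most $e^{2k\ell_k}$ sets of at most $k+1$ blocks. The quantity $k\ell_k$ increases with $k$.

Apply Lemma 2.2 with $t^2=6k\ell_k$ and take a union bound. Except with probability $2e^{-k\ell_k}$,
$$\delta_{k+1}\le2\eta_k+\eta_k^2,\qquad \eta_k=\sqrt{12k(d+\ell_k)/n}. \tag{B.1}$$
Use this for $k=K$ and $k=L$. For $C$ large, it gives $\delta_{K+1}\le1/4$ and $\delta_{L+1}\le1/(16\sqrt L)$.

Now fix disjoint $\Lambda,R$ with $|\Lambda|<K$ and $|R|\le L+1$. Conditionally on $A[\Lambda]$, the matrix $nA[R]^*P_\Lambda A[R]$ is distributed as $X^TX$, where $X$ is standard Gaussian of size $|\Lambda|d\times|R|d$. There are at most $e^{3K\ell_K}$ pairs $(\Lambda,R)$. Apply Lemma 2.2 with $t^2=8K\ell_K$. Except with probability $2e^{-K\ell_K}$, all pairs satisfy
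$$\Big\|A[R]^*P_\Lambda A[R]-\frac{|\Lambda|d}{n}I\Big\|\le\frac{C'}{n}\Big(d\sqrt{KL}+K\sqrt{\ell_K(d+\ell_K)}\Big)\le\frac{C'n_0(K,L)}{n\sqrt L}.$$
Here $C'$ is absolute, and the last step uses $L\sqrt K\le K+L^2$. For $C$ large, this is at most $1/(16\sqrt L)$.

Together with the bound on $\delta_{L+1}$, this gives (2.4) with $\theta_\Lambda=1-|\Lambda|d/n\ge3/4$. The total failure probability is at most $6e^{-L\ell_L}\le3/N$. Lemma 2.5 gives the recovery statement. $\square$

**Proof of Theorem 3.3.** Put $\Omega=2(2\kappa+5)/(1-\delta)^2$. If $m<\Omega n$, there is nothing to prove. Otherwise, discard blocks until $N=\lceil\Omega n/d\rceil$. This preserves the hypotheses, including $N>K$, and gives
$$\Omega n\le m=Nd\le(\Omega+1)n. \tag{B.2}$$
If $N>kL$, then $n\ge dkL/(\Omega+1)$ and we are done. So assume $N\le kL$.

*Step 1. There are a column $a$ and a set $R$ of $k$ blocks such that*
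$$\|P_la\|^2\ge\frac1N,\qquad \|A^*P_la\|^2\ge4\|P_la\|^2\qquad(l\in R). \tag{B.3}$$

Call a pair $(a,l)$ *poor* if the second inequality fails. Fix $l$, let $W=AA^*$, and let $X=\sum P_laa^*P_l$, summed over the columns $a$ for which $(a,l)$ is poor. Then $0\preceq X\preceq P_lWP_l$ and $\operatorname{rank}X\le d$. Therefore
$$\frac{(\operatorname{tr}X)^2}{d}\le\operatorname{tr}X^2\le\operatorname{tr}(P_lWP_lX)=\operatorname{tr}(WX)\le4\operatorname{tr}X .$$
Thus $\operatorname{tr}X\le4d$, and the poor pairs contribute at most $4m$ to $\sum_{a,l}\|P_la\|^2$. By (2.2), (2.3) and (B.2), the full sum is at least
$$\frac{(1-\delta)^2m^2}{2n}\ge(2\kappa+5)m.$$
So for some column $a$, the sum of $\|P_la\|^2$ over the $l$ with $(a,l)$ not poor is at least $2\kappa+1$.

By (2.2), any $k$ or fewer of these terms add up to at most $\kappa\|a\|^2\le2\kappa$. Let $R$ index the $k$ largest. The remaining terms add up to at least $1$, so one of them is at least $1/N$. This proves (B.3).

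*Step 2. A random combination of about $L$ blocks correlates with every $P_la$.*

Let $j$ be the block containing $a$, and put $q=L/N\in[1/k,1]$. Define
$$z=\sum_{i\ne j}\xi_iA[i]w_i ,$$
where the $\xi_i$ are Bernoulli variables of mean $q$, the $w_i$ are uniform on $\{\pm d^{-1/2}\}^d$, and all are independent. We show that
$$\mathbb E|a^*P_lz|\ge\frac1N\sqrt{\frac L{3d}}\qquad(l\in R). \tag{B.4}$$

Fix $l\in R$, and put $h=P_la$ and $u_i=A[i]^*h$. Obtain $J$ from $\{1,\dots,N\}$ by removing $j$ and the $k$ other indices with largest $\|u_i\|$. By (2.2), the removed indices contribute at most $2\|h\|^2$ to $\sum_i\|u_i\|^2$. With (B.3), this gives
$$V:=\sum_{i\in J}\|u_i\|^2\ge2\|h\|^2\ge\frac2N,\qquad \max_{i\in J}\|u_i\|^2\le\frac{2\|h\|^2}{k}\le\frac Vk .$$
Let $Z=\sum_{i\in J}\xi_iu_i^*w_i$ and $\sigma^2=\mathbb E|Z|^2=qV/d$. The summands are independent and symmetric, and $\mathbb E|u_i^*w_i|^4\le3\|u_i\|^4/d^2$. Hence
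$$\mathbb E|Z|^4\le3\sigma^4+\frac{3q}{d^2}\sum_{i\in J}\|u_i\|^4\le3\sigma^4\Big(1+\frac1{qk}\Big)\le6\sigma^4 .$$
By Hölder's inequality, $\mathbb E|Z|\ge\sigma^3/(\mathbb E|Z|^4)^{1/2}\ge\sigma/\sqrt6$.

The difference $a^*P_lz-Z$ is centered and independent of $Z$, so Jensen's inequality gives $\mathbb E|a^*P_lz|\ge\mathbb E|Z|$. Since $\sigma^2\ge2L/(N^2d)$, we obtain (B.4).

*Step 3. Conclusion.*

Split $\{i\ne j:\xi_i=1\}$ into as few sets of size at most $L$ as possible. The expected number of sets is at most $1+qN/L=2$. For one such set $T$, put $z_T=\sum_{i\in T}A[i]w_i$. Then $\|a\|\|z_T\|\le2\sqrt L\le2\sqrt LB$, and
$$|a^*P_\Lambda^\perp z_T|\le\mu(k,L)\le B\qquad(\Lambda\subseteq R).$$
Apply Lemma 2.8 with $M=2\sqrt L$ to each $z_T$, add, and take expectations. With (B.4),
$$\frac kN\sqrt{\frac L{3d}}\le\mathbb E\sum_{l\in R}|a^*P_lz|\le C_\delta B\log^2(2L).$$
Since $Nd\le(\Omega+1)n$, the theorem follows. $\square$

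Both remaining lower bounds use the following consequence.

**Lemma B.1.** *If $\delta_{K+1}\le\delta<1$ and $A$ has property $\mathsf P(k,L)$, then*
$$n\ge c_\delta\min\Big\{m,\ dK+\frac{k\sqrt{dL}}{\log^3(2L)}+dL^2\Big\}.$$

**Proof.** It suffices to treat the three terms separately. The first is in Lemma 2.1. For the second, assume $k\ge1$. Summing the bounds in Lemma 2.7 gives $\mu(k,L)\le C_\delta\log(2L)$, and Theorem 3.3 applies.

For the third, take $\Lambda=\emptyset$ in Lemma 2.7, and let $a$ be any column. By (2.2), its own block and the $L$ most correlated other blocks contribute at most $4$ to $\|A^*a\|^2$. Each remaining block contributes at most $C_\delta^2/L^2$. By (2.3),
$$(1-\delta)^2\frac{Nd}{n}\le4+\frac{C_\delta^2N}{L^2}.$$
Hence $n\ge c_\delta\min\{m,dL^2\}$. $\square$

**Proof of Theorem 3.5.** By Lemma B.1, it suffices to verify $\mathsf P(\lfloor K/2\rfloor,\lceil L/2\rceil)$. We use widely separated magnitudes, as in the reachability arguments of [14].

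Let $\Lambda$, $T$ and $(w_i)$ be given. Let $z$ be supported on $T$, with directions $w_i$ and block norms $1,\alpha,\dots,\alpha^{|T|-1}$. These norms satisfy
$$\alpha^{|T|-1}\le\Big(1+\frac2{L-1}\Big)^{(L-1)/2}<3 .$$
If $\Lambda=\emptyset$, take $x=z$. Otherwise, let $x_0$ be $\alpha$-strongly decaying with support $\Lambda$, and put $x=x_0+sz$. For small $s>0$, the signal $x$ is $\alpha$-strongly decaying, so BOMP succeeds on it.

For each of the finitely many $\Lambda'\subsetneq\Lambda$, the correlations $\|A[i]^*P_{\Lambda'}^\perp A(x_0+sz)\|$ are continuous in $s$. So for small $s$, every maximizer is also a maximizer at $s=0$. The first $|\Lambda|$ iterations on $x$ are therefore a possible run on $x_0$. Since BOMP succeeds on $x_0$, they select $\Lambda$. $\square$

**Proof of Theorem 3.7.** *Upper bounds.* Take $\rho_i=\alpha^{-i}$ with $\alpha=e^{b/(10K)}$. By (2.1), every $x\in\mathcal X(\rho)$ satisfies
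$$g(x)^2\le L:=\min\{K,\lceil1+20K/b\rceil\}.$$
Moreover, $\|x\|\le\sqrt K\epsilon^{-0.1}x_{\min}$, so
$$\epsilon\|x\|+\|v\|\le\Big(\epsilon^{0.9}\sqrt K+\frac1{150}\Big)x_{\min}\le\Big(50^{-0.9}+\frac1{150}\Big)x_{\min}<\frac{x_{\min}}{24}.$$
By Lemma 2.5, $(A,\rho)$ tolerates $\epsilon$ whenever $A$ has property $\mathsf S(K,L)$. The identity matrix has this property. By Theorem 3.1, so does some matrix with $\lceil Cn_0(K,L)\rceil$ rows. This proves (3.2).

If $d\ge\log N$ and $b\le K^{1/3}$, then $\ell_K,\ell_L\le2d$ and $L\le22K/b$. Hence
$$n_0(K,L)\le Cd\big(K+K^{3/2}b^{-1/2}+K^2b^{-2}\big)\le3CdK^2/b^2 .$$
So (3.3) will follow from (3.1).

*Lower bound.* Let $(A,\rho)$ tolerate $\epsilon$, with $\delta_{K+1}\le\delta$. We first show that
$$\rho_1/\rho_K<\sqrt2/\epsilon. \tag{B.5}$$
Suppose not. Fix a unit vector $u\in\mathbb C^d$, and let $x$ have the two nonzero blocks $x[1]=\rho_1u$ and $x[2]=\rho_Ku$. Let $E$ have the single nonzero block
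$$E[1]=(\rho_K/\rho_1)A[2]uu^*.$$
Then $\|E\|^{(K)}\le\epsilon$ and $Ax=\rho_1\hat A[1]u$.

The data $(\hat A,Ax)$ also arise from the signal with only the block $x[1]$ and the noise $v=\rho_KA[2]u$. Here $\|v\|\le\epsilon\rho_1\le\rho_1/(50K)$, so BOMP must select block $1$ first. The residual is then zero, and BOMP does not succeed on $x$. This proves (B.5).

Call an interval $[s,3s]$ a *band*. By (B.5), at most $1+\log_3(\sqrt2/\epsilon)\le2b$ bands cover all the levels. Put $k=\lfloor K/3\rfloor$.

*Case 1: $\rho_k\le100K^2\rho_{K-k+1}$.* The levels $\rho_k,\dots,\rho_{K-k+1}$ number at least $K/3$ and are covered by $C\log K$ bands. So one band contains $L\ge cK/\log K$ levels, and these give property $\mathsf P(0,L)$. Lemma B.1 yields
$$n\ge c_\delta\min\{m,\ dK^2/\log^2K\}.$$
Since $b\ge\log K$, this implies (3.1).

*Case 2: $\rho_k>100K^2\rho_{K-k+1}$.* One band contains at least $L=\lceil k/(2b)\rceil$ of the last $k$ levels. We verify $\mathsf P(k,L)$.

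Given $\Lambda$, $T$ and $(w_i)$, place the levels $\rho_1,\dots,\rho_{|\Lambda|}$ on $\Lambda$. On $T$, place $|T|$ of the last $k$ levels from that band, with directions $w_i$. The resulting $x$ lies in $\mathcal X(\rho)$, so BOMP succeeds on it. Also
$$\|A[T]x[T]\|\le\sqrt{2K}\,\rho_{K-k+1}\le\frac{\rho_k}{50K}.$$
If $\Lambda\ne\emptyset$, then $Ax$ is therefore an admissible noisy measurement of the part of $x$ on $\Lambda$, which also lies in $\mathcal X(\rho)$. Hence BOMP selects $\Lambda$ first.

Thus $\mathsf P(k,L)$ holds, and Lemma B.1 gives (3.1). $\square$
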